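\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amsfonts,mathtools}
\usepackage[margin=1in]{geometry}

\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\sys}{\varrho_{\rm sys}}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\AVaR}{AVaR}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{definition}[proposition]{Definition}

\begin{document}

\title{Sharp minimax estimation and a central limit theorem\\ for systemic risk with many agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract:}

This paper determines how accurately systemic risk can be estimated from $n$ observations when the number of agents is large. The risk of each agent is a composite functional with bounded, smooth layers. The individual risks are aggregated by a law-invariant coherent risk measure $\varrho_0$ that is finite on some $\Lc_p$, $p<\infty$. We let the effective number $N$ of uncorrelated agents tend to infinity, with $n$ larger than every power of $\log N$. In the absence of common factors, the minimax absolute error equals $(B(\varrho_0)+o(1))\,\sigma/\sqrt{n\log N}$, where $\sigma^2$ bounds the individual asymptotic variances. Here $2B(\varrho_0)$ is the largest difference in risk between two laws whose characteristic functions agree on $[-1,1]$. The constant vanishes only for the expected value. For the Average Value at Risk at level $1/2$, it is Bernstein's constant $0.2801\ldots$. For every other $\varrho_0$ than the expected value, the plug-in estimator loses a factor of order $\sqrt{\log N}$ in the worst case. Our estimator also handles unobserved common factors, provided their effects can be approximately replicated by diversified combinations of agents. It then satisfies a central limit theorem in which only the systematic part of the noise remains.

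\textbf{Keywords}
coherent measure of risk, composite functional, systemic risk, minimax estimation

\section{Introduction}

Financial networks, supply chains, and distributed learning systems consist of many units, and the risk of each unit has to be estimated from data. One may hope that the individual estimation errors cancel when the risk of the whole system is evaluated. We determine to what extent this is possible.

We consider $\ell$ agents with weights $c_i>0$, $\sum_i c_i=1$. The risk of an agent with data $X$ is a composite functional
\begin{equation}\label{e:comp}
\varrho[X]=\Eb\big[f_1\big(\Eb[f_2(\cdots\Eb[f_k(\Eb[f_{k+1}(X)],X)]\cdots,X)],X\big)\big].
\end{equation}
Agent $i$ has its own functional $\varrho_i$ and data $X^i$, and we put $r_i=\varrho_i[X^i]$. Following Almen and Dentcheva \cite{AD}, the vector $r$ is regarded as a random variable that takes the value $r_i$ with probability $c_i$. The systemic risk is
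\[
\sys=\varrho_0(r),
\]
where $\varrho_0$ is a coherent measure of risk. We observe $n$ independent copies of $(X^1,\dots,X^\ell)$.

Dentcheva, Penev, and Ruszczy\'nski \cite{DPR} proved a central limit theorem for the empirical estimator of \eqref{e:comp}. Chen, Dentcheva, Lin, and Stock \cite{CDLS} extended it to vector-valued functionals, to mixed empirical and smoothed estimators, and to $\sys$. They were motivated by high-dimensional risks and by the bias reduction that smoothing can provide \cite{DL}. Their limit theorems keep $\ell$ fixed and concern plug-in estimators. They do not say how the attainable accuracy depends on the size of the system. This matters because a risk-averse $\varrho_0$ penalizes dispersion among the agents, and a plug-in estimator counts sampling noise as dispersion.

Our assumptions are stated in Section~\ref{s:frame}. The layers $f_j$ are bounded and smooth in the first argument, and $\varrho_0$ is law invariant and finite on some $\Lc_p$, $p<\infty$. The estimation noise consists of a systematic part, driven by unobserved factors, and an idiosyncratic part with variances at most $\sigma^2$. The dependence in the idiosyncratic part is measured by an effective number of agents $N$; one may take $N=\ell$ for independent agents of equal weight. We let $N\to\infty$ and $\log n/\log\log N\to\infty$. The paper contains three main results.

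First, when the systematic part is absent, the minimax error over all estimators $T$ is
\begin{equation}\label{e:main}
\inf_T\,\sup\,\Eb|T-\sys|=\big(B(\varrho_0)+o(1)\big)\frac{\sigma}{\sqrt{n\log N}}
\end{equation}
(Corollary~\ref{c:minimax}), where
\begin{equation}\label{e:B}
B(\varrho_0)=\tfrac12\sup\big\{\varrho_0(U)-\varrho_0(V):\ U,V\in\Lc_p,\ \ \Eb e^{\ii\omega U}=\Eb e^{\ii\omega V}\text{ for }|\omega|\le1\big\}.
\end{equation}
A single random set of risk vectors, which does not depend on $\varrho_0$, yields the optimal estimator for every $\varrho_0$. The lower bound holds locally, for every smooth composite functional and every law with positive asymptotic variance. In particular, no choice of kernels or bandwidths improves on it.

Second, $B(\varrho_0)$ is finite, and it is zero only for the expected value (Theorem~\ref{t:collapse}). Within our class of aggregators, any degree of risk aversion therefore limits the worst-case benefit of a large system to a factor of order $\sqrt{\log N}$.

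Third, the same estimator removes the idiosyncratic noise in the presence of latent factors, under a replication condition on their effects (Theorems~\ref{t:upper} and~\ref{t:clt}). If the factors affect all agents equally, its limit law is a centered normal one, regardless of ties among the $r_i$. The plug-in estimator can have a nonzero asymptotic bias in this situation.

The closest earlier results concern nonsmooth functionals of Gaussian means, a subject initiated in \cite{LNS}. For independent $y_i\sim\mathcal N(\theta_i,1)$, Cai and Low \cite{CL} studied the estimation of $\ell^{-1}\sum_i|\theta_i|$. They found the sharp constant, which involves Bernstein's constant, for means in a fixed bounded interval. For unbounded means they found the rate $(\log\ell)^{-1/2}$, but not the constant. Sparse versions are treated in \cite{CCT}, and a duality theory for additive functionals, up to constant factors, is developed in \cite{PW}. In our problem the functional is not additive, the individual risks are nonlinear in an unknown non-Gaussian distribution, and the agents are dependent. The bias caused by noise in plug-in estimators is also known in nested simulation \cite{GJ} and in panel data \cite{JW}, where it is corrected under smoothness assumptions on the distribution of the $r_i$. We make no assumption on that distribution.

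We use several established ideas: one-step estimation \cite{BKRW}, Fourier deconvolution \cite{SC,JC}, moduli of continuity \cite{DLiu}, and pairs of indistinguishable priors \cite{LNS,CL}. Sharp constants in deconvolution with dominating bias appear in \cite{BT}, and the fitting of one local profile for many symmetric functionals appears in \cite{HJW}. Our dependence model is related to the approximate factor model of \cite{CR}. Other conditions that force a law-invariant functional to be the mean are given in \cite{BKMS}.

Section~\ref{s:frame} describes the model. Section~\ref{s:B} studies the constant \eqref{e:B}. Section~\ref{s:minimax} constructs the estimator and proves \eqref{e:main}, and Section~\ref{s:clt} contains the central limit theorem. In Section~\ref{s:app} we evaluate the constant for standard risk measures. Section~\ref{s:concl} concludes.

\section{Framework and Preliminaries}\label{s:frame}

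We fix $p\in[1,\infty)$ and a law-invariant coherent risk measure $\varrho_0:\Lc_p[0,1]\to\Rb$ on losses. Thus $\varrho_0$ is monotone, subadditive, and positively homogeneous, and $\varrho_0(U+t)=\varrho_0(U)+t$ for $t\in\Rb$. We apply it to any law with a finite $p$-th moment, including the $c$-weighted law of a vector in $\Rb^\ell$. Two standard facts will be used; see \cite[Chapter 6]{SDR}.
\begin{itemize}
\item[(r1)] There is a constant $L$ with $|\varrho_0(U)-\varrho_0(V)|\le L\,\Wc_p(U,V)$, where $\Wc_p$ is the Wasserstein distance of order $p$.
\item[(r2)] The measure $\varrho_0$ is monotone in the increasing convex order. That is, $\varrho_0(U)\le\varrho_0(V)$ if the nonincreasing rearrangements satisfy $\int_0^uU^*\le\int_0^uV^*$ for all $u\in[0,1]$. In particular, $\varrho_0(\Eb[U\mid Y])\le\varrho_0(U)$ for any $Y$.
\end{itemize}

We also fix $M\ge1$ and $\sigma\in(0,M]$. The letter $C$ and the symbol $O(\cdot)$ involve constants that depend only on $M,\sigma,p,L$, unless stated otherwise. The layers $f_j:\Rb^{m_j}\times\Xc\to\Rb^{m_{j-1}}$, $j\le k$, and $f_{k+1}:\Xc\to\Rb^{m_k}$ are measurable, with $m_0=1$. They satisfy the following condition.
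\begin{itemize}
\item[(a1)] The depth $k$ and the dimensions $m_j$ are at most $M$. For $j\le k$, the function $f_j$ has a derivative $f_j'$ in its first argument, and $f_j'$ is $M$-Lipschitz in that argument. All $f_j$ and $f_j'$ are bounded in norm by $M$.
\end{itemize}
For example, consider the mean-semideviation of order at least two, for bounded losses whose semideviation is bounded away from zero. It satisfies (a1) after its layers are modified outside the relevant range.

We write $Qf=\int f\,dQ$. For a probability measure $Q$ on $\Xc$, define
\[
\eta_j^Q=Qf_j(\eta^Q_{j+1},\cdot),\qquad A_j^Q=Qf_j'(\eta_{j+1}^Q,\cdot),\qquad \Pi_j^Q=A_1^Q\cdots A_{j-1}^Q,\qquad \Pi_1^Q=1.
\]
The first argument is omitted for $j=k+1$. Then $\varrho(Q)=\eta_1^Q$ is the value of \eqref{e:comp} under $Q$. Its influence function is
\[
\varphi_Q(x)=\sum_{j=1}^{k+1}\Pi_j^Q\big(f_j(\eta_{j+1}^Q,x)-\eta_j^Q\big).
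\]
We have $|\varphi_Q|\le C$ and $Q\varphi_Q=0$. The number $Q\varphi_Q^2$ is the asymptotic variance in \cite{DPR,CDLS}.

\begin{proposition}\label{p:lin}
Assume \textup{(a1)}. For probability measures $P$ and $Q$, let
\[
D=\sum_{j\le k+1}\|(Q-P)f_j(\eta^P_{j+1},\cdot)\|+\sum_{j\le k}\|(Q-P)f_j'(\eta^P_{j+1},\cdot)\|.
\]
Then
\begin{gather}
|\varrho(Q)-\varrho(P)|+\sup_x|\varphi_Q(x)-\varphi_P(x)|\le CD,\label{e:lin1}\\
|\varrho(Q)-\varrho(P)-Q\varphi_P|+|\varrho(Q)+P\varphi_Q-\varrho(P)|\le CD^2.\label{e:lin2}
\end{gather}
\end{proposition}
\begin{proof}
Put $u_j=\eta_j^Q-\eta_j^P$ and $u_{k+2}=0$. Both $\|u_j\|$ and $\|A_j^Q-A_j^P\|$ are at most $M\|u_{j+1}\|+D$. Downward induction shows that they are $O(D)$, and \eqref{e:lin1} follows. Taylor's formula gives
\begin{align*}
(Q-P)f_j(\eta_{j+1}^P,\cdot)&=u_j-A_j^Pu_{j+1}+O(D^2),\\
Pf_j(\eta^Q_{j+1},\cdot)-\eta_j^Q&=A_j^Qu_{j+1}-u_j+O(D^2),
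\end{align*}
where the terms with $u_{k+2}$ are absent. Multiply the first relation by $\Pi_j^P$ and the second by $\Pi_j^Q$. The sums over $j$ telescope, and we obtain $Q\varphi_P=u_1+O(D^2)$ and $P\varphi_Q=-u_1+O(D^2)$.
\end{proof}

A \emph{system} consists of weights $c$, functionals $\varrho_1,\dots,\varrho_\ell$, and a joint law of $X=(X^1,\dots,X^\ell)$ and a factor $F$. The factor takes values in an arbitrary measurable space. The pairs $(X_t,F_t)$, $t=1,\dots,n$, are independent copies of $(X,F)$, and only the $X_t$ are observed. Let $P_i$ be the law of $X^i$, and let $\varphi_i$ be the influence function of $\varrho_i$ at $P_i$. We set
\[
g_i(F)=\Eb[\varphi_i(X^i)\mid F],\qquad e_i=\varphi_i(X^i)-g_i(F),\qquad S=\cov(g),\qquad\Gamma=\cov(e).
\]
The vectors $g$ and $e$ are bounded coordinatewise and are uncorrelated. Hence the influence functions have the covariance matrix $\Sigma=S+\Gamma$.

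We equip $\Rb^\ell$ with the inner product $\langle x,y\rangle=\sum_ic_ix_iy_i$ and the corresponding norm $\|\cdot\|_c$. A symmetric matrix $H$ with rows $H_i$ acts by $(Hx)_i=\langle H_i,x\rangle$. Its operator norm is at most $\|H\|_{\rm HS}=(\sum_{i,j}c_ic_jH_{ij}^2)^{1/2}$.

\begin{definition}
For an integer $N$, the class $\Sc_N$ consists of all systems, with any number of agents and any weights, whose functionals satisfy \textup{(a1)} and for which the following hold.
\begin{itemize}
\item[\textup{(a2)}] $\Gamma_{ii}\le\sigma^2$ for all $i$, and $\|\Gamma\|_{\rm HS}^2\le\sigma^4/N$.
\item[\textup{(a3)}] For all $i$ and all $\gamma\in(0,1]$,
\[
\min_{w\in\Rb^\ell}\big\{\Var\big(g_i-\langle w,g\rangle\big)+\gamma\|w\|_c^2\big\}\le M\gamma^{1/M}.
\]
\end{itemize}
The subclass of systems with $g=0$ is denoted by $\Sc_N^0$.
\end{definition}

Condition (a2) restricts only covariances. For independent agents with variances at most $\sigma^2$, it holds whenever $N\le1/\sum_ic_i^2$. Condition (a3) says that the systematic noise of each agent can be approximately replicated by a diversified combination of agents. Let $\lambda_a$ be the positive eigenvalues of $S$, with orthonormal eigenvectors $\psi_a$. Then $S_{ii}=\sum_a\lambda_a\psi_a(i)^2$, and the minimum in (a3) equals
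\begin{equation}\label{e:ridge}
S_{ii}-\langle S_i,(S+\gamma)^{-1}S_i\rangle=\sum_a\frac{\gamma\lambda_a}{\lambda_a+\gamma}\,\psi_a(i)^2.
\end{equation}
Thus a bound of the form (a3) holds if the $\lambda_a$ are bounded away from zero, as in a model with finitely many strong factors. Nonlinear factor effects are covered as well. Suppose that, for all $i$ and $u\in(0,1]$, the agents $j$ with $\Var(g_j-g_i)\le u^2$ have total weight at least a constant times $u^d$. Averaging over these agents shows that the minimum is $O(u^2+\gamma u^{-d})$, which is $O(\gamma^{2/(2+d)})$ for the best $u$.

Estimators may use $c$, the functionals, and the numbers $M,\sigma,N$. All limits are taken as
\begin{equation}\label{e:regime}
N\to\infty,\qquad \frac{\log n}{\log\log N}\to\infty .
\end{equation}
There is no upper bound on $n$ or on $\ell$.

\section{The resolution constant of a risk measure}\label{s:B}

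We call $B=B(\varrho_0)$ in \eqref{e:B} the \emph{resolution constant} of $\varrho_0$. We write $\hat\mu$ for the characteristic function of a measure $\mu$. Our first statement converts approximate agreement of characteristic functions into exact agreement.

\begin{proposition}\label{p:corr}
Let $\mu,\nu$ be probability measures on an interval of length $2R$, $R\ge1$, and suppose $\int_{-1}^1|\hat\mu-\hat\nu|\le\Delta$. For every $\varepsilon\in(0,1)$, there are probability measures $\mu',\nu'$ whose characteristic functions agree on $[-1+\varepsilon,1-\varepsilon]$ and for which
\[
\Wc_p(\mu,\mu')+\Wc_p(\nu,\nu')\le C_\varepsilon R^2\Delta^{1/(2p)}.
\]
The constant $C_\varepsilon$ depends only on $\varepsilon$ and $p$. Consequently,
\begin{equation}\label{e:corr}
|\varrho_0(\mu)-\varrho_0(\nu)|\le\frac{2B}{1-\varepsilon}+LC_\varepsilon R^2\Delta^{1/(2p)}.
\end{equation}
\end{proposition}
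\begin{proof}
After a translation, the interval is $[-R,R]$. Choose a real even Schwartz function $\chi$ whose Fourier transform takes values in $[0,1]$, equals one on $[-1+\varepsilon,1-\varepsilon]$, and vanishes outside $[-1,1]$. Let $h=\chi*(\mu-\nu)$.

Fourier inversion gives $|h|\le\Delta$. The decay of $\chi$ gives $|h(x)|\le C_\varepsilon(1+|x|/R)^{-2p-4}$. Taking the geometric mean of the two bounds, we obtain
\begin{equation}\label{e:h}
\int(R+|x|)^p|h(x)|\,dx\le C_\varepsilon R^{p+1}\Delta^{1/2}.
\end{equation}
Since $\int h=0$, the positive and negative parts $h^\pm$ have the same mass $m$. Define
\[
\mu'=\frac{\mu+h^-}{1+m},\qquad\nu'=\frac{\nu+h^+}{1+m}.
\]
The Fourier transform of $\mu'-\nu'$ is $(1-\hat\chi)(\hat\mu-\hat\nu)/(1+m)$, which vanishes on $[-1+\varepsilon,1-\varepsilon]$.

To couple $\mu$ with $\mu'$, leave the mass $\mu/(1+m)$ in place and couple the remaining masses independently. This bounds $\Wc_p^p(\mu,\mu')$ by the left side of \eqref{e:h}. The same applies to $\nu$. Finally, the dilations of $\mu'$ and $\nu'$ by the factor $1-\varepsilon$ are admissible in \eqref{e:B}. Positive homogeneity and (r1) yield \eqref{e:corr}.
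\end{proof}

\begin{theorem}\label{t:collapse}
Let $\varrho_0$ be a law-invariant coherent risk measure that is finite on $\Lc_p$, $p<\infty$.
\begin{itemize}
\item[\textup{(i)}] If $Z\in\Lc_p$ is centered and its characteristic function vanishes outside $[-1,1]$, then $2B(\varrho_0)\le\varrho_0(Z)$. In particular, $B(\varrho_0)<\infty$.
\item[\textup{(ii)}] $B(\varrho_0)=0$ if and only if $\varrho_0$ is the expected value.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Let $U,V$ be admissible in \eqref{e:B} and independent of $Z$. Then $U+Z$ and $V+Z$ have the same law. By (r2) and subadditivity,
\[
\varrho_0(U)\le\varrho_0(U+Z)=\varrho_0(V+Z)\le\varrho_0(V)+\varrho_0(Z).
\]
For an integer $q$ with $2q>p+1$, a suitable $Z=Z_q$ has density proportional to
\begin{equation}\label{e:sinc}
\Big(\frac{\sin(x/2q)}{x/2q}\Big)^{2q}.
\end{equation}

(ii) Admissible pairs have equal means, so the constant of the expected value is zero. Conversely, suppose $B=0$ and put $q=\lceil2p\rceil$.

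Let $U,V$ be bounded and have the same first $q$ moments. For small $t>0$, Proposition~\ref{p:corr} applies to $tU$ and $tV$ with $R=1$ and $\Delta=O(t^{q+1})$, where the constant depends on $U,V$. Hence
\[
t\,|\varrho_0(U)-\varrho_0(V)|=O\big(t^{(q+1)/(2p)}\big)=o(t).
\]
Thus the risk of a bounded random variable depends only on its first $q$ moments.

Now fix a bounded centered $Y$. We show that its moments can be imitated by a small mass far to the left. Let $l_0,\dots,l_q$ be the Lagrange polynomials for the nodes $0,-1,\dots,-q$. For large $u$, define the signed measure
\[
\zeta=\sum_{j=0}^q\big(\Eb\, l_j(Y/u)-l_j(0)\big)\,\delta_{-ju}.
\]
Every polynomial $f$ of degree at most $q$ satisfies $\int f\,d\zeta=\Eb f(Y)-f(0)$. Because $\Eb Y=0$, the common mass $m$ of $\zeta^+$ and $\zeta^-$ is $O(u^{-2})$. Let $U$ and $V$ have the laws
\[
\frac{\mathrm{law}(Y)+\zeta^-}{1+m}\qquad\text{and}\qquad\frac{\delta_0+\zeta^+}{1+m}.
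\]
They have the same first $q$ moments, and $V\le0$. Therefore $\varrho_0(U)=\varrho_0(V)\le0$.

We can realize $U$ so that $U=Y$ on an event of probability $1/(1+m)$ independent of $Y$, and $U\ge-qu$ off this event. Then $\Eb[U\mid Y]\ge(Y-mqu)/(1+m)$, and (r2) gives $\varrho_0(Y)\le mqu=O(1/u)$. Letting $u\to\infty$, we get $\varrho_0(Y)\le0$. The opposite inequality follows from (r2). Translation equivariance and (r1) extend the equality $\varrho_0=\Eb$ to $\Lc_p$.
\end{proof}

The individual risks may be spread over a range much larger than the noise level, and then \eqref{e:corr} is not sufficient. The next result does not involve the range.

\begin{proposition}\label{p:block}
Let $a$ be a bounded nondecreasing function on $[0,1]$, and divide $[0,1]$ into consecutive intervals $I_1,\dots,I_K$ of length $1/K$. Let $W\ge1$ and $\Delta\le1$. Suppose $\theta,\theta'$ are measurable, $|\theta-a|\le W$, $|\theta'-a|\le W$, and for all $b$
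\[
\Big|\int_{I_b}(\theta-\theta')\Big|\le\frac\Delta K,\qquad
\int_{-1}^1\Big|\int_{I_b}\big(e^{\ii\omega\theta}-e^{\ii\omega\theta'}\big)\Big|\,d\omega\le\frac\Delta K.
\]
Then, for every $\varepsilon\in(0,1)$,
\[
|\varrho_0(\theta)-\varrho_0(\theta')|\le\frac{2B}{1-\varepsilon}+LC_\varepsilon W^2\big(\Delta^{1/(2p)}+K^{-1/p}\big).
\]
\end{proposition}
\begin{proof}
Call $I_b$ \emph{narrow} if the oscillation of $a$ on it is at most $W$, and \emph{wide} otherwise. Let $\theta''$ equal $\theta$ on the narrow intervals and $\theta'$ on the wide ones.

We first compare $\theta''$ with $\theta'$. On a narrow interval, both functions take values in an interval of length $3W$. Proposition~\ref{p:corr} applies to their conditional laws, with $R=2W$. Mix the corrected laws over the narrow intervals with the common laws on the wide intervals. The two mixtures have equal characteristic functions on $[-1+\varepsilon,1-\varepsilon]$. They are within $C_\varepsilon W^2\Delta^{1/(2p)}$ of the laws of $\theta''$ and $\theta'$ in $\Wc_p$. Therefore,
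\[
|\varrho_0(\theta'')-\varrho_0(\theta')|\le \frac{2B}{1-\varepsilon}+LC_\varepsilon W^2\Delta^{1/(2p)}.
\]

We next compare $\theta$ with $\theta''$. Fix $t\in\Rb$ and consider $\int[(\theta-t)_+-(\theta''-t)_+]$, to which only wide intervals contribute. An interval on which $a\le t-W$ contributes zero. An interval on which $a\ge t+W$ contributes at most $\Delta/K$ in absolute value. For any other wide interval, $[\inf_{I_b}a,\sup_{I_b}a]$ has length greater than $W$ and meets $(t-W,t+W)$. These segments have disjoint interiors, so there are at most three of them. Each contributes at most $2W/K$. Consequently,
\[
\sup_t\Big|\int(\theta-t)_+-\int(\theta''-t)_+\Big|\le d:=\Delta+\frac{6W}{K}.
\]
Recall that $\int_0^u\theta^*=\inf_t\{ut+\int(\theta-t)_+\}$. Since also $|\theta-\theta''|\le2W$, we obtain
\[
\int_0^u\theta^*\le\int_0^u(\theta'')^*+\min(d,2Wu)=\int_0^u\big((\theta'')^*+2W\mathbf 1_{[0,d/(2W)]}\big),\qquad u\in[0,1].
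\]
The last integrand is nonincreasing. By (r2) and (r1), $\varrho_0(\theta)\le\varrho_0(\theta'')+2LW(d/2W)^{1/p}$. The same holds with $\theta$ and $\theta''$ interchanged. Combining the two comparisons proves the statement.
\end{proof}

\section{Minimax estimation of systemic risk}\label{s:minimax}

\subsection{The estimator and the upper bound}

For large $N$ we use the parameters
\begin{gather*}
n_0=\lfloor n/\log^2N\rfloor,\qquad n_1=n-n_0,\qquad s=\sigma^{-1}\sqrt{n_1\big(\log N-\sqrt{\log N}\big)},\\
\gamma=n^{-1/5}+e^{-\sqrt{\log N}},\qquad\delta=\gamma^{1/M},\qquad K=\lceil\delta^{-1/20}\rceil,\qquad W=\log^3N.
\end{gather*}
Under \eqref{e:regime}, every positive power of $\delta$, multiplied by any power of $\log N$, tends to zero. The construction has three steps.

\emph{Pilot estimates.} Let $\hat P_i$ be the empirical law of $X^i_1,\dots,X^i_{n_0}$. Let $\hat\varphi_i$ be the influence function of $\varrho_i$ at $\hat P_i$, and define
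\[
a_i=s\varrho_i(\hat P_i),\qquad\hat\Sigma_{ij}=\frac1{n_0}\sum_{t\le n_0}\hat\varphi_i(X_t^i)\hat\varphi_j(X_t^j).
\]
We estimate $\Gamma_{ii}$ by a ridge regression of agent $i$ on all agents. Namely, $v_i$ is the projection onto $[0,\sigma^2]$ of
\begin{equation}\label{e:v}
\min_{w}\big\{\hat\Sigma_{ii}-2\langle w,\hat\Sigma_i\rangle+\langle w,\hat\Sigma w\rangle+\gamma\|w\|_c^2\big\}.
\end{equation}

\emph{Deconvolution.} For $|\omega|\le1$, put $\kappa_\omega=\omega^2s^2/n_1$ and
\[
Y_i=a_i+\frac s{n_1}\sum_{t>n_0}\hat\varphi_i(X_t^i),\qquad Z_i(\omega)=\exp\big(\ii\omega Y_i+\kappa_\omega v_i/2\big).
\]
Only the idiosyncratic variance is compensated in $Z_i$.

\emph{Fitting.} Assign to the agents consecutive subintervals of $[0,1]$ of lengths $c_i$, in increasing order of $a_i$. Vectors indexed by the agents become step functions on $[0,1]$, and $a$ becomes nondecreasing. Let $I_1,\dots,I_K$ be as in Proposition~\ref{p:block}. Consider the functions $\vartheta$ that are constant on each intersection of an agent's interval with an $I_b$. Let $\hat\Theta$ be the set of those for which $|\vartheta-a|\le W$ and, for all $b$,
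\begin{equation}\label{e:fit}
\Big|\int_{I_b}(\vartheta-Y)\Big|\le\delta^{1/5},\qquad
\int_{-1}^1\Big|\int_{I_b}\big(e^{\ii\omega\vartheta}-Z(\omega)\big)\Big|\,d\omega\le\delta^{1/5}.
\end{equation}
This finite-dimensional compact set does not depend on $\varrho_0$. Our estimator is
\[
T_n=\frac1{2s}\Big(\max_{\vartheta\in\hat\Theta}\varrho_0(\vartheta)+\min_{\vartheta\in\hat\Theta}\varrho_0(\vartheta)\Big),
\]
with $T_n=\varrho_0(a)/s$ if $\hat\Theta$ is empty.

\begin{theorem}\label{t:upper}
Let $\bar g=n^{-1}\sum_{t=1}^ng(F_t)\in\Rb^\ell$. Under \eqref{e:regime},
\[
\limsup\ \sqrt{n\log N}\ \sup_{\Sc_N}\ \Eb\big|T_n-\varrho_0(r+\bar g)\big|\le\sigma B(\varrho_0).
\]
\end{theorem}
\begin{proof}
All estimates below hold for large $N$, uniformly over $\Sc_N$. We put $q=\lceil\log N\rceil$.

\emph{Step 1: the pilot sample.}
Let $D_i$ be the quantity $D$ of Proposition~\ref{p:lin} for the pair $P_i,\hat P_i$. Hoeffding's inequality gives
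\begin{equation}\label{e:subg}
(\Eb D_i^u)^{1/u}\le C\sqrt{u/n_0},\qquad u\ge2.
\end{equation}
By \eqref{e:lin1}, $\hat\Sigma_{ij}$ differs by $O(D_i+D_j)$ from the pilot average of $\varphi_i\varphi_j$. Hence \eqref{e:subg} also holds for $|\hat\Sigma_{ij}-\Sigma_{ij}|$. By Minkowski's inequality, it holds for $\|\hat\Sigma_i-\Sigma_i\|_c$ and $\|\hat\Sigma-\Sigma\|_{\rm HS}$ as well.

Call agent $i$ \emph{good} if the five numbers
\[
D_i,\qquad|\hat\Sigma_{ii}-\Sigma_{ii}|,\qquad\|\hat\Sigma_i-\Sigma_i\|_c,\qquad\|\hat\Sigma-\Sigma\|_{\rm HS},\qquad\|\Gamma_i\|_c
\]
are at most $\gamma^2$. Since $\sqrt{q/n_0}=o(\gamma^2)$, Markov's inequality with exponent $q$ shows that each of the first four exceeds $\gamma^2$ with probability at most $1/N$. By (a2), the agents with $\|\Gamma_i\|_c>\gamma^2$ have total weight at most $\sigma^4/(N\gamma^4)$. Therefore,
\begin{equation}\label{e:bad}
\Eb\sum_{i\text{ not good}}c_i\le N^{-3/4}.
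\end{equation}

For a good agent, compare the objective in \eqref{e:v} with
\[
\Gamma_{ii}+\Var(g_i-\langle w,g\rangle)+\gamma\|w\|_c^2=\Sigma_{ii}-2\langle w,S_i\rangle+\langle w,Sw\rangle+\gamma\|w\|_c^2 .
\]
The matrices $\hat\Sigma$ and $\Sigma$ are positive semidefinite with bounded entries, so both minimizers satisfy $\|w\|_c^2\le C/\gamma$. We also have $\|\hat\Sigma_i-S_i\|_c\le2\gamma^2$ and $\|\hat\Sigma-S\|_{\rm HS}\le2\gamma^2$. The two minima therefore differ by $O(\gamma)$, and (a3) gives
\begin{equation}\label{e:vgood}
|v_i-\Gamma_{ii}|\le C\delta\qquad\text{for good }i.
\end{equation}

\emph{Step 2: the target.}
Define
\[
\theta_i=a_i+sP_i\hat\varphi_i+\frac s{n_1}\sum_{t>n_0}g_i(F_t),\qquad \tilde e_i=\hat\varphi_i(X^i)-P_i\hat\varphi_i-g_i(F).
\]
Given the pilot sample, $\tilde e_i$ is bounded and centered, and $|\tilde e_i-e_i|\le CD_i$. The difference $Y_i-\theta_i$ is $s$ times the average of $n_1$ independent copies of $\tilde e_i$.

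By \eqref{e:lin2}, $a_i+sP_i\hat\varphi_i=sr_i+O(sD_i^2)$. The average of $g_i(F_t)$ over $t>n_0$ differs from $\bar g_i$ by $O(\sqrt{n_0}/n)$ in $p$-th mean. Since $s/n_0\to0$ and $s\sqrt{n_0}/n\to0$, property (r1) implies
\begin{equation}\label{e:target}
\Eb\big|\varrho_0(\theta)-s\varrho_0(r+\bar g)\big|\to0.
\end{equation}

Let $\theta_i^\circ$ be the projection of $\theta_i$ onto $[a_i-W,a_i+W]$. Using \eqref{e:lin1}, \eqref{e:subg}, and Hoeffding's inequality, we get $(\Eb|\theta_i-a_i|^q)^{1/q}\le Cs\sqrt{q/n_0}\le C\log^2N$. Hence
\begin{equation}\label{e:clip}
\Eb|\theta_i-\theta_i^\circ|^p\le W^{p-q}\,\Eb|\theta_i-a_i|^q\le W^p(C/\log N)^q\le 1/N.
\end{equation}

\emph{Step 3: the characteristic functions.}
In this step we condition on the pilot sample. If $\xi$ is centered and $|\xi|\le C$, then for small real $y$
\begin{equation}\label{e:cum}
\Eb e^{\ii y\xi}=\exp\big(-y^2\Var\xi/2+O(|y|^3)\big).
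\end{equation}
Put $R_i=Z_i(\omega)-e^{\ii\omega\theta_i}$. Up to a factor of modulus one, $\Eb R_i\overline{R_j}$ equals
\[
\sum_{x,z\in\{0,1\}}(-1)^{x+z}e^{\kappa_\omega(xv_i+zv_j)/2}\big(\Eb e^{\ii\omega s\xi_{xz}/n_1}\big)^{n_1},\qquad
\xi_{xz}=g_i-g_j+x\tilde e_i-z\tilde e_j .
\]
Suppose $i$ and $j$ are good. Since $g$ and $e$ are uncorrelated,
\[
\Var\xi_{xz}=\Var(g_i-g_j)+x\Gamma_{ii}+z\Gamma_{jj}-2xz\Gamma_{ij}+O(\delta).
\]
We apply \eqref{e:cum} and \eqref{e:vgood}, noting that $s^3/n_1^2\le\delta$ and $\kappa_\omega\le C\log N$. The term with indices $x,z$ equals
\[
(-1)^{x+z}\,e^{-\kappa_\omega\Var(g_i-g_j)/2}\,e^{xz\kappa_\omega\Gamma_{ij}}\,\big(1+O(\delta\log N)\big).
\]
The systematic noise enters through a common factor that is at most one. Summation gives
\[
|\Eb R_i\overline{R_j}|\le\big|e^{\kappa_\omega\Gamma_{ij}}-1\big|+C\delta\log N\,\big(1+e^{\kappa_\omega\Gamma_{ij}}\big).
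\]
For $u\ge0$ and $|y|\le1$, the power series shows that $|e^{uy}-1|\le u|y|+y^2e^u$. We take $y=\Gamma_{ij}/\sigma^2$ and $u=\kappa_\omega\sigma^2\le\log N-\sqrt{\log N}$. Condition (a2) yields
\[
\sum_{i,j}c_ic_j\big|e^{\kappa_\omega\Gamma_{ij}}-1\big|\le\frac{\log N}{\sqrt N}+e^{-\sqrt{\log N}}\le2\delta.
\]
Thus $\sum_{i,j\text{ good}}c_ic_j|\Eb R_i\overline{R_j}|\le C\delta\log N$.

\emph{Step 4: the set $\hat\Theta$ contains $\theta^\circ$ with high probability.}
The intervals $I_b$, the arrangement of the agents, and the set of good agents are determined by the pilot sample. For every agent, $|R_i|\le2\sqrt N$. Step 3 and \eqref{e:bad} give, for each $b$ and $|\omega|\le 1$,
\[
\Eb\Big|\int_{I_b}\big(Z(\omega)-e^{\ii\omega\theta}\big)\Big|\le C\sqrt{\delta\log N}+2N^{-1/4}\le C\sqrt{\delta\log N}.
\]
Computing a conditional variance, we also obtain
\[
\Eb\Big|\int_{I_b}(Y-\theta)\Big|\le\frac{s}{\sqrt{n_1}}\Big[\Big(\sum_{i,j}c_ic_j|\Gamma_{ij}|\Big)^{1/2}+C\sum_ic_i\Eb D_i\Big]\le\delta.
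\]
By \eqref{e:clip}, replacing $\theta$ with $\theta^\circ$ adds at most $N^{-1/p}\le\delta$ to either bound. Markov's inequality, applied to the $2K$ constraints \eqref{e:fit}, shows that
\[
\mathbb P(\theta^\circ\notin\hat\Theta)\le CK\delta^{-1/5}\sqrt{\delta\log N}\le C\delta^{1/4}\sqrt{\log N}.
\]

\emph{Step 5: conclusion.}
Any two elements of $\hat\Theta$ satisfy the hypotheses of Proposition~\ref{p:block} with $\Delta=2K\delta^{1/5}\le4\delta^{3/20}$. For fixed $\varepsilon$, the last term in that proposition tends to zero. Hence, on the event $\theta^\circ\in\hat\Theta$,
\[
|sT_n-\varrho_0(\theta^\circ)|\le\frac B{1-\varepsilon}+o(1).
\]
In all cases, both $sT_n$ and $\varrho_0(\theta^\circ)$ are within $W$ of $\varrho_0(a)$. By Step 4, the complementary event contributes $o(1)$ to the expectation. Together with \eqref{e:target} and \eqref{e:clip}, this gives
\[
s\,\Eb|T_n-\varrho_0(r+\bar g)|\le \frac{B}{1-\varepsilon}+o(1).
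\]
It remains to note that $\sigma s\sim\sqrt{n\log N}$ and to let $\varepsilon\downarrow0$.
\end{proof}

\subsection{The lower bound}

The constant in Theorem~\ref{t:upper} cannot be improved even if the agents are independent and nearly identical.

\begin{theorem}\label{t:lower}
Let $\varrho$ satisfy \textup{(a1)}, and let $P$ be a law with $\sigma_P^2=P\varphi_P^2>0$. Let $\mathcal U$ be any neighborhood of $P$ in total variation. Consider $N$ independent agents of equal weight, with functional $\varrho$ and laws $P_1,\dots,P_N\in\mathcal U$. Under \eqref{e:regime},
\[
\liminf\ \sqrt{n\log N}\ \inf_T\ \sup_{P_1,\dots,P_N\in\mathcal U}\Eb|T-\sys|\ge\sigma_PB(\varrho_0),
\]
where the infimum is taken over all estimators.
\end{theorem}
\begin{proof}
Fix $\varepsilon>0$ and a pair $U,V$ admissible in \eqref{e:B}, with $d=\varrho_0(U)-\varrho_0(V)>0$. If there is no such pair, there is nothing to prove. Constants in this proof may depend on $P$, $U$, and $V$.

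\emph{Step 1: a periodic family of laws.}
Put $\varphi=\varphi_P/\sigma_P$ and $\tau^2=(1+\varepsilon)\log N$. For $u\in\Rb$, define
\[
t(u)=\frac{\tau^2}{\sqrt n}\sin\frac u{\tau^3},\qquad dQ_u=(1+t(u)\varphi)\,dP.
\]
Since $\tau^2/\sqrt n\to0$ and $\varphi$ is bounded, all $Q_u$ belong to $\mathcal U$ for large $N$. By \eqref{e:lin2}, $\varrho(Q_u)-\varrho(P)=\sigma_Pt(u)+O(t(u)^2)$. Hence the rescaled risk
\[
y(u)=\frac{\tau\sqrt n}{\sigma_P}\big(\varrho(Q_u)-\varrho(P)\big)
\]
satisfies $|y(u)|\le2|u|$ and converges pointwise to $u$.

\emph{Step 2: comparison of two mixtures.}
The likelihood of one agent's sample with respect to $P^n$ is $\Lambda_u=\prod_{j=1}^n(1+t(u)\varphi(x_j))$. It is a trigonometric polynomial in $u$ with period $2\pi\tau^3$:
\[
\Lambda_u=\sum_jb_je^{\ii\omega_ju},\qquad\omega_j=j/\tau^3.
\]
We extend $t(u)$ and $\Lambda_u$ to complex $u$, and write $\operatorname{av}$ for the average over real $u$ in one period. Shifting the line of integration by $\pm\ii\tau^2$ in the formula for the Fourier coefficients gives
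\[
|b_j|\le e^{-|\omega_j|\tau^2}\operatorname{av}|\Lambda_{u+\ii\tau^2}|.
\]
The frequencies with $|\omega_j|\le1$ cancel in the difference of the two mixtures. Taking expectations over $U$ and $V$ only, we obtain
\begin{equation}\label{e:mix}
|\Eb\Lambda_U-\Eb\Lambda_V|\le2\sum_{|\omega_j|>1}|b_j|\le8\tau e^{-\tau^2}\operatorname{av}|\Lambda_{u+\ii\tau^2}|.
\end{equation}

For small real $t$ and any complex $z$, the relation $P\varphi=0$ implies
\[
\int\frac{|1+z\varphi|^2}{1+t\varphi}\,dP=1+|z-t|^2\int\frac{\varphi^2}{1+t\varphi}\,dP.
\]
Moreover, $P\varphi^2=1$ and $|t(u+\ii\tau^2)-t(u)|\le\tau\cosh(1/\tau)/\sqrt n$. Therefore, uniformly in $u$,
\[
\int\frac{|\Lambda_{u+\ii\tau^2}|^2}{\Lambda_u}\,dP^n\le e^{\tau^2(1+o(1))}.
\]
Let $\bar\Lambda=\operatorname{av}\Lambda_u$. The Cauchy--Schwarz inequality gives
\[
\big(\operatorname{av}|\Lambda_{u+\ii\tau^2}|\big)^2\le\bar\Lambda\,\operatorname{av}\frac{|\Lambda_{u+\ii\tau^2}|^2}{\Lambda_u}.
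\]
Combining the last two displays with \eqref{e:mix}, we find
\begin{equation}\label{e:chi}
\int\frac{(\Eb\Lambda_U-\Eb\Lambda_V)^2}{\bar\Lambda}\,dP^n\le64\tau^2e^{-\tau^2(1-o(1))}=N^{-1-\varepsilon+o(1)}.
\end{equation}

\emph{Step 3: the priors.}
Let $U'$ equal $U$, except on an independent event of probability $\tau^{-4p}$, where it is uniform on $[0,2\pi\tau^3]$. Define $V'$ in the same way. Under the first prior, agent $i$ has the law $Q_{U_i'}$, where $(U_i,U'_i)$ are independent copies of $(U,U')$. The second prior uses $V'$.

For one agent, both mixture densities are at least $\tau^{-4p}\bar\Lambda$. By \eqref{e:chi}, their squared Hellinger distance is at most $N^{-1-\varepsilon+o(1)}$. This distance is subadditive over the $N$ independent agents. The total variation distance between the two laws of the entire data set therefore tends to zero.

Dominated convergence and $\tau^{-4p}\tau^{3p}\to0$ show that $\Eb|y(U')-U|^p\to0$. The empirical law of $U_1,\dots,U_N$ converges almost surely to the law of $U$ in $\Wc_p$. By (r1), the rescaled systemic risk
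\[
\Psi=\frac{\tau\sqrt n}{\sigma_P}\big(\sys-\varrho(P)\big)
\]
converges in probability to $\varrho_0(U)$ under the first prior. Likewise, it converges to $\varrho_0(V)$ under the second.

For any estimator $T'$ of $\Psi$,
\[
\min\big(d,|T'-\varrho_0(U)|\big)+\min\big(d,|T'-\varrho_0(V)|\big)\ge d.
\]
Hence the two Bayes risks of $T'$ for the loss $|T'-\Psi|$ add up to at least $d-o(1)$, uniformly in $T'$. The lower limit in the theorem is thus at least $\sigma_Pd/(2\sqrt{1+\varepsilon})$. We let $d\uparrow2B$ and $\varepsilon\downarrow0$.
\end{proof}

\begin{corollary}\label{c:minimax}
Under \eqref{e:regime},
\[
\sqrt{n\log N}\ \inf_T\sup_{\Sc_N^0}\Eb|T-\sys|\longrightarrow\sigma B(\varrho_0),
\]
and $T_n$ attains the limit. The same limit holds with $\Sc_N$ and $\varrho_0(r+\bar g)$ in place of $\Sc_N^0$ and $\sys$.
\end{corollary}
\begin{proof}
The upper bounds follow from Theorem~\ref{t:upper}. For the lower bounds, choose $\varrho$ and $P$ with $\sigma_P<\sigma$ arbitrarily close to $\sigma$. The mean of a loss in $[-M,M]$ provides such a choice. By \eqref{e:lin1}, $Q\varphi_Q^2\le\sigma^2$ for all $Q$ in a small neighborhood $\mathcal U$ of $P$. The systems in Theorem~\ref{t:lower}, with constant $F$, then belong to $\Sc_N^0$.
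\end{proof}

The same argument applies to any $\varrho$ and $P$ as in Theorem~\ref{t:lower}, with $\sigma\downarrow\sigma_P$. It shows that $\sigma_PB(\varrho_0)$ is the exact local minimax constant as $\mathcal U$ shrinks to $P$.

\section{Central limit theorem for systems with common factors}\label{s:clt}

We now describe the limit law of $T_n$. We compare it with that of the plug-in estimator $\varrho_0(\hat r)$, where $\hat r_i$ is the empirical estimator of $r_i$ based on all $n$ observations.

\begin{theorem}\label{t:clt}
Assume \eqref{e:regime} and consider any sequence of systems in $\Sc_N$.
\begin{itemize}
\item[\textup{(i)}] Let $G$ be a centered normal vector in $\Rb^\ell$ with covariance $S$. Then
\[
\Wc_1\Big(\sqrt n\,\big(T_n-\sys\big),\ \sqrt n\,\big(\varrho_0(r+G/\sqrt n)-\varrho_0(r)\big)\Big)\to0.
\]
\item[\textup{(ii)}] If $g_1=\dots=g_\ell$ and $\Var g_1\to v^2$, then for arbitrary individual risks
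\[
\sqrt n\,(T_n-\sys)\xrightarrow{d}\mathcal N(0,v^2).
\]
\item[\textup{(iii)}] If, in addition, all $r_i$ are equal and all $\Gamma_{ii}$ equal $\sigma^2$, then
\[
\sqrt n\,\big(\varrho_0(\hat r)-\sys\big)\xrightarrow{d}\mathcal N\big(\sigma\varrho_0(Z),v^2\big),
\]
where $Z$ is standard normal. The shift $\sigma\varrho_0(Z)$ is positive unless $\varrho_0$ is the expected value.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Put $\Phi(x)=\sqrt n(\varrho_0(r+x/\sqrt n)-\varrho_0(r))$. This function is $L$-Lipschitz in the $c$-weighted $\Lc_p$ norm and $1$-Lipschitz in the maximum norm. By Theorem~\ref{t:upper}, it suffices to compare $\Phi(\sqrt n\,\bar g)$ with $\Phi(G)$.

Fix $u\in(0,1]$ and use the eigenvalues in \eqref{e:ridge} to write
\[
g_i=\sum_{\lambda_a>u}\sqrt{\lambda_a}\,\psi_a(i)\,\xi_a+g_i',\qquad\xi_a=\langle g,\psi_a\rangle/\sqrt{\lambda_a}.
\]
The sum has at most $C/u$ terms. The $\xi_a$ are centered, orthonormal, and bounded by $C/\sqrt u$. For each $i$, the coefficient vector has Euclidean norm at most $\sqrt{S_{ii}}\le C$. In particular, $g_i'$ is bounded by a constant that depends on $u$ but not on the system. By \eqref{e:ridge} and (a3),
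\[
\Var g_i'=\sum_{\lambda_a\le u}\lambda_a\psi_a(i)^2\le2Mu^{1/M}.
\]
Rosenthal's inequality, with an exponent larger than $\max(p,2)$, shows that $n^{-1/2}\sum_tg_i'(F_t)$ is at most $Cu^{1/(2M)}+o(1)$ in $p$-th mean, uniformly in $i$. The corresponding part of $G$ obeys the same bound. Discarding these parts changes the two values of $\Phi$ by at most $Cu^{1/(2M)}+o(1)$ in mean.

What remains is a $C$-Lipschitz function of the normalized sum of the vectors $(\xi_a)_{\lambda_a>u}$, and the same function of a standard normal vector. The dimension and the summands are bounded. By Lindeberg's theorem and uniform integrability, the $\Wc_1$ distance between the two arguments tends to zero. Letting $u\downarrow0$ proves (i).

(ii) All coordinates of $G$ coincide, so $\Phi(G)=G_1$.

(iii) Let $\xi_i$ now denote $n^{-1/2}$ times the sum of the $n$ copies of $e_i$. By \eqref{e:lin2}, and by \eqref{e:subg} with $n$ in place of $n_0$, the variable $\sqrt n(\hat r_i-r_i)$ differs from $\sqrt n\,\bar g_1+\xi_i$ by $O(n^{-1/2})$ in $p$-th mean. Since $r$ is constant,
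\[
\sqrt n\,\big(\varrho_0(\hat r)-\sys\big)=\sqrt n\,\bar g_1+\varrho_0(\xi)+o_{\mathbb P}(1).
\]
For fixed $\omega$, relation \eqref{e:cum} gives, uniformly in $i$ and $j$,
\[
\Eb e^{\ii\omega\xi_i}=e^{-\omega^2\sigma^2/2}+o(1),\qquad\Eb e^{\ii\omega(\xi_i-\xi_j)}=e^{-\omega^2(\sigma^2-\Gamma_{ij})}+o(1).
\]
As $\sum_{i,j}c_ic_j|\Gamma_{ij}|\to0$, it follows that $\sum_ic_ie^{\ii\omega\xi_i}\to e^{-\omega^2\sigma^2/2}$ in mean square. The expectations $\Eb\sum_ic_i|\xi_i|^{2p}$ are bounded. Hence the $c$-weighted law of $\xi$ converges to $\mathcal N(0,\sigma^2)$ in $\Wc_p$, in probability. By (r1), $\varrho_0(\xi)\to\sigma\varrho_0(Z)$ in probability, and the limit law follows.

Finally, a centered $Y$ with $|Y|\le1$ is dominated in the convex order by a random sign, and hence by $\sqrt{\pi/2}\,Z$. If $\varrho_0(Z)=0$, then $\varrho_0(Y)=0$ for all such $Y$, and $\varrho_0$ is the expected value.
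\end{proof}

Taking $g=0$ in (iii) shows that, for $\varrho_0\ne\Eb$, the worst-case error of the plug-in estimator over $\Sc_N^0$ is at least a constant times $n^{-1/2}$. It thus exceeds the minimax error by a factor of order at least $\sqrt{\log N}$.

\section{Application}\label{s:app}

We evaluate the resolution constant for the Average Value at Risk and for the mean-semideviation of order one, both considered on $\Lc_1$:
\[
\AVaR_\alpha(U)=\min_{t\in\Rb}\Big\{t+\frac1\alpha\Eb(U-t)_+\Big\},\qquad
\mathrm{MSD}_\kappa(U)=\Eb U+\kappa\,\Eb(U-\Eb U)_+,\quad\kappa\in[0,1].
\]
Let $E_q$ be the error of the best uniform approximation of $|x|$ on $[-1,1]$ by polynomials of even degree $q$. Bernstein proved that $qE_q$ converges to a constant $\beta_*=0.280169\ldots$. He also proved that $\beta_*$ is the uniform distance on $\Rb$ from $|x|$ to the entire functions of exponential type at most one; see \cite{Lub}. By \cite[Lemma 1]{CL}, there are symmetric random variables $U_q,V_q$ in $[-1,1]$ with equal first $q$ moments and $\Eb|U_q|-\Eb|V_q|=2E_q$.

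\begin{proposition}\label{p:values}
We have
\[
B(\AVaR_{1/2})=\beta_*,\qquad B(\mathrm{MSD}_\kappa)=\frac{\kappa\beta_*}2 .
\]
Moreover, $B(\AVaR_\alpha)/\log(1/\alpha)$ is bounded away from zero and infinity as $\alpha\downarrow0$.
\end{proposition}
\begin{proof}
We use the identities
\[
\AVaR_{1/2}(U)=\Eb U+\min_t\Eb|U-t|,\qquad\mathrm{MSD}_\kappa(U)=\Eb U+\frac\kappa2\Eb|U-\Eb U|.
\]
Let $U,V$ be admissible in \eqref{e:B}, with laws $\mu,\nu$. Given $\varepsilon>0$, a slight dilation of an approximant gives an entire function $f$ of type less than one with $\big||x|-f(x)\big|\le\beta_*+\varepsilon$ on $\Rb$. By the Paley--Wiener--Schwartz theorem, $f=f*\chi$ for an even Schwartz function $\chi$ with spectrum in $[-1,1]$. Since $\chi*(\mu-\nu)=0$, we have $\Eb f(U-t)=\Eb f(V-t)$ for all $t$. Hence $\big|\Eb|U-t|-\Eb|V-t|\big|\le2\beta_*$. Together with $\Eb U=\Eb V$, this proves the two upper bounds.

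For the lower bounds, consider $(1-\varepsilon)qU_q$ and $(1-\varepsilon)qV_q$. For $|\omega|\le1$, the function $x\mapsto e^{\ii\omega(1-\varepsilon)qx}$ is bounded by $e^{(1-\varepsilon)q\sinh u}$ in the Bernstein ellipse with parameter $e^u$. By \cite[Theorem 8.2]{Tref}, a polynomial of degree $q$ approximates it on $[-1,1]$ with error at most
\[
\frac{2\,e^{-q(u-(1-\varepsilon)\sinh u)}}{e^u-1}.
\]
For a small fixed $u>0$, this is exponentially small in $q$. Thus \eqref{e:corr} applies with $R=q$ and a negligible last term. For symmetric variables, the two risk measures equal $\Eb|U|$ and $\frac\kappa2\Eb|U|$. Letting $q\to\infty$ and then $\varepsilon\downarrow0$ gives the lower bounds.

We turn to small $\alpha$. The integral of \eqref{e:sinc} is at least one, and \eqref{e:sinc} is at most $(2q/|x|)^{2q}$. Hence $\Eb(Z_q-2eq)_+\le Cqe^{-2q}$ for $q\ge2$, with an absolute constant $C$. For $q=\lceil\log(1/\alpha)\rceil$, Theorem~\ref{t:collapse}(i) gives
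\[
2B(\AVaR_\alpha)\le2eq+Cqe^{-2q}/\alpha=O(\log(1/\alpha)).
\]

For the opposite inequality, let $q=\lfloor\log_8(1/\alpha)\rfloor$ and $h=1/64$. Let $l_j$ be the Lagrange polynomials for the nodes $-jh$, $j=0,\dots,q-1$. Define
\[
\zeta=\delta_{qh}-\sum_{j=0}^{q-1}l_j(qh)\,\delta_{-jh}.
\]
We have $|l_j(qh)|\le\binom{2q-1}{q}\binom{q-1}{j}$. Therefore the common mass $m$ of $\zeta^\pm$ is at most $8^q\le1/\alpha$. The interpolation error formula gives $|\hat\zeta(\omega)|\le\binom{2q-1}{q}h^q\le(4h)^q$ for $|\omega|\le1$. Consider the probability measures
\[
\mu=\alpha\zeta^++(1-\alpha m)\delta_0,\qquad\nu=\alpha\zeta^-+(1-\alpha m)\delta_0.
\]
The first has mass $\alpha$ at $qh$, and the second is supported on $(-\infty,0]$. Their risks thus differ by at least $qh$. We apply \eqref{e:corr} with $p=1$, $L=1/\alpha$, $\varepsilon=1/2$, $R=q$, and $\Delta=2\alpha(4h)^q$. Since $1/\alpha\le8^{q+1}$, we obtain
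\[
q/64\le4B(\AVaR_\alpha)+Cq^2\,2^{-q/2},
\]
with an absolute constant $C$. This completes the proof.
\end{proof}

For example, suppose the systemic risk is the average risk of the worse half of the agents and there is no common factor. For identical independent agents, the plug-in estimator overestimates it by approximately $0.798\,\sigma/\sqrt n$. The worst-case error of $T_n$ is asymptotically $0.280\,\sigma/\sqrt{n\log N}$, and no estimator has a smaller constant.

\section{Conclusions}\label{s:concl}

We have found the exact asymptotic minimax error for the systemic risk of many weakly correlated agents with smooth composite risks, for every law-invariant coherent aggregator that is finite on some $\Lc_p$, $p<\infty$. Apart from the expected value, all these aggregators have the same rate, and they differ only through the constant \eqref{e:B}. Common factors satisfying (a3) can be handled without being observed, and they alone determine the limit law of the estimator on the scale $n^{-1/2}$.

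The results are asymptotic, and the estimator uses the bounds $M$, $\sigma$, and $N$. We have not studied its efficient computation. The aggregator may be nonsmooth, but the individual functionals must satisfy (a1). This excludes, for instance, the Average Value at Risk as an individual risk. We make no claim about aggregators that are not finite on any $\Lc_p$ with $p<\infty$.

\end{document}
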